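\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Must the Graph Be Connected?\\ Spectral Clustering of Hexagonally Binned Data in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sample points from a density on $\R^2$ that decays faster than exponentially and satisfies two regularity conditions, as every finite Gaussian mixture does. We group the points into hexagonal bins of width $r_n$ and join points in equal or adjacent bins. The width is any $r_n\gg\sqrt{\log n/n}$ that decays faster than every power of $1/\log n$, so the graph is highly disconnected. We prove that normalized spectral clustering on the largest component is nevertheless consistent: for every $k$, the first $k$ rescaled eigenvalues and their eigenvectors converge to those of a weighted Laplacian on $\R^2$. No trimming by degree and no regularization is used. In contrast, the optimal Cheeger cut of the same component is inconsistent. It separates only $o(n)$ points, and its value is $r_n^{13/12+o(1)}$. Both proofs use critical exponents of percolation on the triangular lattice, and for this reason they do not cover the Euclidean random geometric graph.
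\end{abstract}

\section{Introduction}

This work has two aims. The first is to show that spectral clustering on an unbounded domain can be consistent at the same small radii that are used on bounded domains. The second is to show that, at those radii, the spectral method and the cut problem it relaxes behave differently.

Spectral clustering is well understood on bounded domains. Consistency is known for a fixed kernel \cite{LBB}, for shrinking radii \cite{GTS,CGT}, and on the giant component of a supercritical graph \cite{AV}. Cheeger cuts are consistent as well \cite{GTetal,MP}. These results use a positive lower bound on the density or on the kernel.

On $\R^d$, de Kergorlay \cite{dK} showed that a random geometric graph with a shrinking radius is typically disconnected unless the density decays superexponentially. He asked for which radii spectral clustering is consistent in the superexponential case. Connectivity is expensive even there: a Gaussian sample needs a radius of order $\log\log n/\sqrt{\log n}$ \cite{Pen,dK}. For Gaussian samples and polynomially small radii, Ding and Hu \cite{DH} proved that each eigenvalue of the limiting operator is approximated by an eigenvalue of the graph Laplacian. However, the index of that eigenvalue is shifted by a random amount, which they bound by $Cr_n^{-d}(\log n)^{d/2}$. Their result therefore does not identify the first few eigenvectors, which are the ones used for clustering.

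The simplest remedy for a disconnected graph is to keep its largest component. We prove that, for hexagonally binned data in the plane, this removes every spurious eigenvalue from the bottom of the spectrum. We know of no earlier consistency theorem for the unmodified largest component on an unbounded domain at polynomially small radii.

\section{Percolation and Geometric Learning Problems}\label{sec:disc}

As one moves into the tail of the density, the expected degree decreases to zero. It passes through the percolation threshold along a closed curve, and the largest component ends near that curve. Its boundary is therefore a layer of \emph{critical} percolation, with long thin paths and large dangling pieces. Such pieces produce small eigenvalues. The question is whether they are as small as the informative eigenvalues, which have order $r_n^2$.

A boundary of this kind is called a gradient percolation front. Fronts were introduced by Sapoval, Rosso and Gouyet \cite{SRG} and analysed on the triangular lattice by Nolin \cite{NolG}. Put $N=1/r_n$. The front is about $w=N^{4/7}$ bins wide. We show that a piece of diameter $w$ has internal distances at most about $w^{4/3}$. Its relaxation time is then at most about
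\[
w^2\cdot w^{4/3}=N^{40/21}\ll N^2 .
\]
Just inside the front, where bins are occupied with probability $1/2+\eps$, the resistance across a large square is at most $\eps^{-16/9+o(1)}$, and we prove a Hardy inequality that tolerates a resistance of order $\eps^{-2}$. Both comparisons come down to the inequality $\frac43\cdot\frac43<2$. The first factor is the correlation length exponent, and the second is the dimension of the lowest crossing.

For cuts, the comparison goes the other way. A piece of the front contains about $w^{91/48}=N^{13/12}$ points and can be detached by removing very few edges. This is cheaper than any balanced cut, whose ratio of volume to boundary is $O(N)$.

Several of our tools are adapted from earlier work. Lemma~\ref{lem:unique} is a local version, for curved fronts, of Nolin's proof that the front is unique \cite[Proposition 7]{NolG}. Bounding path lengths by counting three-arm points is a known method; see \cite{DHS,SW} and the references there. The detours of Lemma~\ref{lem:detour} are in the spirit of \cite{AP}, and the moment computation of Lemma~\ref{lem:count} is of the type used in \cite{BCKS}. The use of disjoint crossings to bound resistances goes back to Kesten \cite{Kes82} and to Chayes and Chayes \cite{CC}.

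\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
$q=e^{-V}$ & sampling density on $\R^2$\\
$\hat x$ & $x/|x|$\\
$r=r_n$,\ $N=1/r$ & bin width and its inverse\\
$\T$,\ $z\sim z'$ & unit triangular lattice and adjacency in it\\
$\eta_z$ & number of points in the bin of $z\in\T$\\
$\cG_n$ & largest component of the graph\\
w.h.p. & with probability tending to $1$ as $n\to\infty$\\
$c$,\ $C$ & positive constants independent of $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\subsection{Binned geometric graphs}

Let $\mathcal P_n$ be a Poisson process on $\R^2$ with intensity $nq$. Let $H$ be the hexagonal Voronoi cell of $0$ in $\T$. The \emph{bin} of $z\in\T$ is $r(z+H)$.

\begin{defn}
The \textbf{binned graph} has vertex set $\mathcal P_n$. Two distinct points are adjacent if their bins coincide or share a side.
\end{defn}

Equivalently, we round each point to the lattice $r\T$ and join points whose rounded positions are at distance at most $r$.

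Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of the largest component $\cG_n$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian $I-\mathsf D^{-1}\mathsf A$. Let $u_1,u_2,\dots$ be corresponding eigenvectors, orthonormal for the probability measure proportional to the degree.

For $S\subset\cG_n$, let $\vol(S)$ be the sum of the degrees in $S$, and let $\cut(S)$ be the number of edges leaving $S$. The \emph{Cheeger constant} is
\[
\Phi_n=\min_{\emptyset\ne S\subsetneq\cG_n}\frac{\cut(S)}{\min\{\vol(S),\vol(\cG_n\setminus S)\}} .
\]

\subsection{Probability measures on $\R^2$}

\begin{defn}
A density $q=e^{-V}$ with $V\in C^1(\R^2)$ is \textbf{steep} if $\hat x\cdot\nabla V(x)\to\infty$ as $|x|\to\infty$, and if there is $\kappa\ge1$ such that, for all large $|x|$,
\begin{equation}\label{eq:reg}
|\nabla V(x)|\le\kappa\,\hat x\cdot\nabla V(x)\qquad\text{and}\qquad|\nabla V(x)|\le|x|^\kappa .
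\end{equation}
\end{defn}

The divergence condition and the first inequality in \eqref{eq:reg} are standard in the study of Metropolis chains \cite{JH}. Every finite mixture of nondegenerate Gaussians is steep, because $\nabla V(x)$ is then a convex combination of the vectors $\Sigma_i^{-1}(x-x_i)$. So is every density $Ce^{-\psi(|x|)}$ of class $C^1$ for which $\psi$ is regularly varying and $\psi'$ eventually increases to infinity. This includes the superexponential tails of \cite{dK}, and also slower tails such as $\psi(t)=t\log\log t$.

The limiting operator is
\[
\mathcal Lf=-q^{-2}\dv(q^2\nabla f)
\]
on $L^2(q^2)$, defined through the form $\mathcal E(f)=\int|\nabla f|^2q^2$. Cutting off and mollifying shows that $C_c^\infty$ is dense in the form domain $\{f\in L^2(q^2):\mathcal E(f)<\infty\}$. For steep $q$, put
\[
M(K)=\tfrac12\inf_{|x|\ge K-1}\hat x\cdot\nabla V(x),
\]
so that $M(K)\to\infty$ as $K\to\infty$. Fix $K_0\ge2$ such that $M(K_0)\ge2$ and \eqref{eq:reg} holds for $|x|\ge K_0-1$.

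For $K\ge K_0$ we have $-\dv(q^2\hat x)\ge M(K)q^2$ outside $B(0,K)$. Integrating against $f^2$ gives $\int f^2q^2\le4M(K)^{-2}\mathcal E(f)$ whenever $f$ vanishes on $B(0,K)$. Together with Rellich's theorem, this shows that $\mathcal L$ has discrete spectrum $0=\mu_1<\mu_2\le\cdots$.

\subsection{Near-critical percolation}

Consider independent site percolation on $\T$, with open and closed sites. Call it \emph{$\eps$-critical} on a region if every site there is open with a probability in $[1/2-\eps,1/2+\eps]$. A \emph{crossing} of a rectangle joins its two short sides.

Let $\mathcal A_1(v;a,b)$ be the event that an open path crosses the annulus $B(v,b)\setminus B(v,a)$. Let $\mathcal A_3(v;a,b)$ be the event that two disjoint open paths and a closed path cross it. Both events hold trivially if $b\le a$. Put $\alpha_1=5/48$ and $\alpha_3=2/3$.

We use the following results of Kesten \cite{Kes87}, Smirnov and Werner \cite{SmW}, and Lawler, Schramm and Werner \cite{LSW}. They are collected in \cite{NolN}; see in particular (3.4), Theorem 26, Lemma 37 and Sections 5 and 7 of the arXiv version. There is a nonincreasing function $L(\eps)\ge1$, with $L(0)=\infty$, that has the following properties.

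\begin{itemize}
\item[(P1)] In $\eps$-critical percolation, a sufficiently large rectangle of diameter at most $L(\eps)$ has an open crossing with probability at least $c$, where $c$ depends only on its aspect ratio. The same holds for closed crossings.
\item[(P2)] At parameter $1/2+\eps$, a closed path crosses $B(0,2s)\setminus B(0,s)$ with probability at most $Ce^{-cs/L(\eps)}$. The same holds for open paths at parameter $1/2-\eps$.
\item[(P3)] In $\eps$-critical percolation, $\mathbb P(\mathcal A_j(v;a,b))\le C_\alpha(a/b)^\alpha$ for $j\in\{1,3\}$, $0<\alpha<\alpha_j$ and $2\le a\le b\le L(\eps)$.
\item[(P4)] As $\eps\to0$, $L(\eps)=\eps^{-4/3+o(1)}$, and at parameter $1/2+\eps$ the origin lies in an infinite open cluster with probability $\eps^{5/36+o(1)}$.
\end{itemize}

\section{Outline of the Results}

From now on we assume that
\begin{equation}\label{eq:r}
\frac{nr_n^2}{\log n}\to\infty\qquad\text{and}\qquad\frac{\log(1/r_n)}{\log\log n}\to\infty .
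\end{equation}
The first condition is the usual one for bounded planar domains. Both hold for $r_n=n^{-a}$ with $0<a<1/2$.

\begin{thm}[Spectral clustering is consistent]\label{thm:spec}
Let $q$ be a steep density on $\R^2$, let $r_n$ satisfy \eqref{eq:r}, and fix $k\ge1$. The largest component $\cG_n$ of the binned graph satisfies $|\cG_n|/n\to1$ and
\[
\frac{14}{3r_n^2}\,\lambda_k\longrightarrow\mu_k
\]
in probability. Moreover, there are eigenfunctions $f_1,\dots,f_k$ of $\mathcal L$, with eigenvalues $\mu_1,\dots,\mu_k$ and orthonormal for $q^2/\int q^2$, such that for every $t>0$
\[
\frac1n\#\Big\{x\in\cG_n:\ \max_{j\le k}|u_j(x)-f_j(x)|>t\Big\}\longrightarrow0
\]
in probability. The choice of the $f_j$ within their eigenspaces may depend on the sample.
\end{thm}

For instance, suppose that $\mu_2$ is simple and that $\{f_2=0\}$ has zero area. Then the partition by the sign of $u_2$ agrees with the nodal partition of $f_2$ on all but $o(n)$ points.

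\begin{thm}[The Cheeger cut is inconsistent]\label{thm:cheeger}
Under the same assumptions, $\log\Phi_n/\log r_n\to13/12$ in probability. For every $t>0$, w.h.p.\ every cut attaining $\Phi_n$ has a side with fewer than $tn$ points.
\end{thm}

Three comments are in order.

First, one cannot use the whole graph, since it has at least $r_n^{-2+o(1)}$ isolated vertices (see the remark after Lemma~\ref{lem:basic}).

Second, the decay assumption cannot be weakened within the radial densities $Ce^{-\psi(|x|)}$ with $\psi'$ eventually monotone. If $\psi'$ does not tend to infinity, it is bounded. Disjoint translates of a bump function then have bounded Rayleigh quotients, so $\mathcal L$ does not have discrete spectrum.

Third, Theorem~\ref{thm:cheeger} shows that Cheeger's inequality yields only $\lambda_2\ge r_n^{13/6+o(1)}$. It therefore cannot be used to prove Theorem~\ref{thm:spec}.

Sections~\ref{sec:front} and~\ref{sec:paths} describe the geometry of the front. Section~\ref{sec:tail} uses it to show that functions of low energy cannot concentrate in the tail. The two theorems are proved in Sections~\ref{sec:conc} and~\ref{sec:cheeger}.

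\section{The Percolation Front}\label{sec:front}

\subsection{Reduction to the lattice}

We measure lengths in units of $r$. For $y\in\R^2$ put
\[
m(y)=n\int_{r(y+H)}q,\qquad h(y)=\log\frac{m(y)}{\log2},\qquad\bar m=n|rH|=\frac{\sqrt3}2nr^2 .
\]
The $\eta_z$ are independent Poisson variables with means $m(z)$. Call $z$ \emph{open} if $\eta_z\ge1$. This has probability $p(z)=1-e^{-m(z)}$. The difference $p-1/2$ has the sign of $h$, and its absolute value is comparable to $\min\{1,|h|\}$.

Let $\Lambda=B(0,N\log n)$. By \eqref{eq:r} we have $\log n=N^{o(1)}$. Since $V(x)\ge3|x|$ for large $|x|$, we have $h<-1$ outside $\frac12\Lambda$, and w.h.p.\ no site outside $\frac12\Lambda$ is open. For each fixed $K$, $h\to\infty$ uniformly on $B(0,KN)$.

The vector $-N\nabla h(y)$ is an average of $\nabla V$ over $r(y+H)$. Hence \eqref{eq:reg} gives, for large $n$,
\begin{align}
|\nabla h|&\le N^{-1+o(1)}&&\text{on }2\Lambda,\label{eq:upper}\\
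-v\cdot\nabla h(y)&\ge M(K)/N&&\text{if }K\ge K_0,\ |y|\ge KN,\ |v|=1,\ |v-\hat y|\le\tfrac1{4\kappa}.\label{eq:cone}
\end{align}

Let $\cC$ be the open cluster of the origin. The total degree of the points in bin $z$ is
\[
\pi_z=\eta_z\Big(\eta_z-1+\sum_{z'\sim z}\eta_{z'}\Big).
\]
For $u:\cC\to\R$, extended by zero to the rest of $\T$, put
\[
\|u\|^2=\sum_z\pi_zu_z^2,\qquad E(u)=\sum_{\{z,z'\}:\,z\sim z'}\eta_z\eta_{z'}(u_z-u_{z'})^2 .
\]
We write $E_R(u)$ for the second sum restricted to a region $R$.

Fix $\delta>0$, small in terms of $\kappa$. The constants implied by $O(\delta)$ depend only on $\kappa$. We use the scales
\[
w=N^{4/7},\qquad w_\pm=wN^{\pm\delta},\qquad W=w_+N^{(2C_1+1)\delta},\qquad\eps_*=\frac{w_+}N=N^{-3/7+\delta},
\]
where $C_1=C_1(\kappa)$ is fixed in the proof of Lemma~\ref{lem:unique}. By \eqref{eq:upper}, $h$ varies by $o(\eps_*)$ over distances $O(w)$, and by $o(1)$ over distances $O(W)$. Finally, put
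\[
\xi(y)=\min\{1,|h(y)|\}^{-4/3}.
\]
If $|h(y)|\ge\eps_*$, then $N^\delta\xi(y)\le wN^{-\delta/3}$.

\begin{lemma}\label{lem:basic}
The following hold w.h.p.
\begin{itemize}
\item[(a)] For each fixed $K$, $\eta_z=(1+o(1))\bar m\,q(rz)$ uniformly on $B(0,KN)$.
\item[(b)] If $x,x',z$ are open and $h(z)\le\min\{h(x),h(x')\}+1$, then $\pi_z\le C(\log N)^4\eta_x\eta_{x'}$.
\item[(c)] If $h(y)\ge0$, then $\sum_{z\in B(y,W)}\pi_z\le CW^2m(y)^2$.
\item[(d)] Let $z\in\Lambda$ be a site. If $h(z)\ge\eps_*$, the closed cluster of $z$ has diameter at most $N^\delta\xi(z)$. If $h(z)\le-\eps_*$, the same holds for its open cluster.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $N^3$ sites in $2\Lambda$, and we take union bounds over them.

Chernoff's bound gives (a), because $\bar m\gg\log n\ge\log N$. It also gives
\begin{equation}\label{eq:chern}
|\eta_z-m(z)|\le m(z)/2+\log^2N\qquad\text{for all }z\in\Lambda .
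\end{equation}
In (b), the counts at $z$ and at its neighbours are therefore at most $C(m(x)+\log^2N)\le C(\log N)^2\eta_x$. The same holds with $x'$ in place of $x$, and (b) follows.

The sum in (c) is at most $7\sum\eta_z^2$, taken over a ball of radius $2W$ centred at the site nearest to $y$. The variables $\eta_z^2/m(z)^2$ in this ball are independent and have bounded moments of every order. Their average therefore exceeds a fixed constant with probability $O(W^{-k})$ for every $k$.

In (d), $p-1/2$ has constant sign on $B(z,w)$, and its absolute value there is at least $c\min\{1,|h(z)|\}$. By (P2) and (P4), the claim fails at $z$ with probability at most $C\exp(-N^{\delta/2})$.
\end{proof}

By (a), $\cC$ contains every site of $B(0,KN)$ w.h.p., for each $K$. Hence w.h.p.\ $\cG_n$ consists of the points in the bins of $\cC$, and $|\cG_n|/n\to1$ in probability. By (d), $h>-\eps_*$ on $\cC$.

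We remark that, by \eqref{eq:upper}, the region $\{|h|\le1\}$ contains at least $N^{2-o(1)}$ sites. Each holds an isolated vertex with probability at least $c$, and these events are independent for sites at distance at least $3$. So there are at least $N^{2-o(1)}$ isolated vertices w.h.p.

\subsection{Local uniqueness}

\begin{lemma}\label{lem:unique}
There is $C_0=C_0(\kappa)$ such that w.h.p., for every $z\in\cC$, any two sites of $\cC\cap B(z,W)$ are joined by an open path inside $B(z,C_0W)$.
\end{lemma}

\begin{proof}
Fix a site $z\in\frac12\Lambda$. We look for a loop of sites in $B(z,C_0W)$ that surrounds $B(z,W)$, and whose open sites are all connected to each other within $B(z,C_0W)$. This suffices, because every site of $\cC\cap B(z,W)$ has an open path leaving $B(z,C_0W)$, and that path must meet the loop.

If $h\ge\eps_*$ on all of $B(z,2W)$, Lemma~\ref{lem:basic}(d) gives an open loop. If $h\le-\eps_*$ there, it gives a closed loop. In the remaining case, some point of $B(z,2W)$ has $|h|<\eps_*$. By \eqref{eq:cone} there is then a point $y_0$ with $h(y_0)=0$ and $B(z,W)\subset B(y_0,4W)$.

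Take coordinates $(s,t)$ centred at $y_0$, with the $t$-axis along $\hat y_0$. Put $\beta=8\kappa$ and $C_0=30\beta$. Within distance $O(W)$ of $y_0$, inequality \eqref{eq:cone} gives
\begin{equation}\label{eq:cone2}
h(y)=0,\ \ t\ge\beta|s|\quad\Longrightarrow\quad h(y+(s,t))\le-\frac tN\ \text{ and }\ h(y-(s,t))\ge\frac tN .
\end{equation}
By Lemma~\ref{lem:basic}(d), the rectangle $[-7W,7W]\times[-8\beta W,-7\beta W]$ therefore contains an open path from its left side to its right side. Call this path the \emph{floor}. The reflection of the rectangle in $\{t=0\}$ contains a closed such path, which we call the \emph{ceiling}.

Let $5W\le|s_1|\le6W$. By \eqref{eq:cone2}, the line $s=s_1$ contains a point $y_1$ with $h(y_1)=0$, at a height between $-6\beta W$ and $6\beta W$. In coordinates centred at $y_1$, define the column
\[
D=\big\{|s|\le w_-+\min\{|t|/(2\beta),\,w_+\},\ |t|\le15\beta W\big\}.
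\]
A \emph{barrier} is a path from the bottom of $D$ to its top that is open up to some site in $\{0\le t\le3w_-\}$ and closed afterwards. To estimate the probability of a barrier, consider three events in $D$:
\begin{itemize}
\item[$F_1$:] an open path joins the two lateral sides within $\{0\le t\le w_-\}$;
\item[$F_2$:] a closed path joins the two lateral sides within $\{2w_-\le t\le3w_-\}$, and it is joined to the top by a closed path within $\{t\ge2w_-\}$;
\item[$F_3$:] an open path joins the bottom to $\{t>3w_-\}$.
\end{itemize}

On $D\cap\{|t|\le10\beta w_-\}$ we have $|p-1/2|\le N^{-3/7-\delta/2}$, so (P1) applies to both colours there. In particular $\mathbb P(F_1)\ge c$.

By \eqref{eq:cone2}, we have $p\le1/2$ on $D\cap\{t\ge2\beta w_-\}$ and $h\le-\eps_*$ on $D\cap\{t\ge w_+\}$. The event $F_2$ is implied by closed crossings of a chain of rectangles. The chain has $O(1)$ rectangles of bounded aspect ratio at each dyadic scale between $w_-$ and $w_+$, followed by one long rectangle of width $w_+$. Each of the former is crossed with probability at least $c(\kappa)$, by (P1) and monotonicity. The last is crossed with probability $1-o(1)$, by Lemma~\ref{lem:basic}(d). There are $O(\delta\log N)$ scales, so Harris' inequality gives $\mathbb P(F_2)\ge N^{-C_1\delta}$ with $C_1=C_1(\kappa)$. In the same way $\mathbb P(F_3)\ge N^{-C_1\delta}$.

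The events $F_1$ and $F_2$ are independent. On their intersection, the highest open path $\gamma$ between the lateral sides of $D$ exists and lies in $\{0\le t\le3w_-\}$. Being the highest, it is adjacent to a closed path that reaches the top. Given $\gamma$, the sites below $\gamma$ keep their original law. So $\gamma$ is joined to the bottom by an open path with conditional probability at least $\mathbb P(F_3)$. Hence $D$ contains a barrier with probability at least $cN^{-2C_1\delta}$.

For each sign of $s_1$ there are $cW/w_+=cN^{(2C_1+1)\delta}$ disjoint columns. Thus there is a barrier on each side of $y_0$, except with probability at most $2\exp(-cN^\delta)$. The open parts of the two barriers meet the floor, and their closed parts meet the ceiling. This gives a loop made of four pieces, lying in turn in $\{t<-4W\}$, $\{s<-4W\}$, $\{t>4W\}$ and $\{s>4W\}$ in the coordinates centred at $y_0$. The loop surrounds $B(y_0,4W)$, and its open sites form a single arc. A union bound over $z$ completes the proof.
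\end{proof}

\section{Short Paths}\label{sec:paths}

We first count arm points. Let $X_j(y,s)$ be the number of sites $v\in B(y,2s)$ for which $\mathcal A_j(v;2,s)$ occurs. Let $\eps(y,s)$ be the maximum of $|p-1/2|$ on $B(y,4s)$.

\begin{lemma}\label{lem:count}
W.h.p., for all sites $y\in\Lambda$, all integers $1\le s\le N$ and $j\in\{1,3\}$,
\begin{equation}\label{eq:count}
X_j(y,s)\le N^{2\delta}s^2\min\{s,L(\eps(y,s))\}^{-\alpha_j}.
\end{equation}
Moreover, w.h.p.\ $X_3(y,s)\le N^{O(\delta)}s^{4/3}$ whenever $y\in\frac34\Lambda$ and $s\le C_0W$.
\end{lemma}

\begin{proof}
Put $s'=\min\{s,L(\eps(y,s))\}$ and $\alpha=\alpha_j-\delta$. Given sites $v_1,\dots,v_k\in B(y,2s)$, let $d_1=s'$. For $i\ge2$, let $d_i$ be the distance from $v_i$ to $\{v_1,\dots,v_{i-1}\}$, truncated to the interval $[1,s']$. We claim that
\begin{equation}\label{eq:kpoint}
\mathbb P\Big(\bigcap_{i\le k}\mathcal A_j(v_i;2,s)\Big)\le C_k\prod_{i\le k}d_i^{-\alpha}.
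\end{equation}

List in increasing order the numbers $1$, $s'$ and all pairwise distances between them in size, as $1=t_0<\dots<t_J=s'$. Then $J\le k^2$. Call $l$ a \emph{gap} if $t_{l+1}\ge100t_l$. For a gap $l$, any two of the $v_i$ are at distance at most $t_l$ or at least $t_{l+1}$.

For each gap $l$ and each $i$ with $d_i\ge t_{l+1}$, consider the annulus $B(v_i,t_{l+1}/3)\setminus B(v_i,3t_l)$. Annuli with the same $l$ are disjoint, since their centres are at least $t_{l+1}$ apart. An annulus with a smaller index lies within $t_l/3$ of some $v_{i'}$, so it is disjoint from those with index $l$. By independence and (P3), the probability in \eqref{eq:kpoint} is at most
\[
\prod_{i\le k}\ \prod_{\text{gaps }l:\ t_{l+1}\le d_i}C(t_l/t_{l+1})^\alpha .
\]
Including the indices that are not gaps changes this by a factor depending only on $k$. The inner product then telescopes to a constant times $d_i^{-\alpha}$, which proves \eqref{eq:kpoint}.

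Summing over $v_k,\dots,v_1$ in this order gives $\mathbb EX_j(y,s)^k\le C_k(s^2s'^{-\alpha})^k$. Markov's inequality with $k>5/\delta$ and a union bound give \eqref{eq:count}.

For the last assertion it suffices to show that $X_3(y,s)=0$ or $s\le N^{O(\delta)}L(\eps(y,s))$. Let $h^*$ be the maximum of $|h|$ on $B(y,4s)$. If $h^*\le WN^{-1+\delta}$, then (P4) gives $L(\eps(y,s))\ge wN^{-O(\delta)}$, which is enough. Otherwise \eqref{eq:upper} gives $|h|\ge h^*/2\ge\eps_*$ throughout that ball. By Lemma~\ref{lem:basic}(d), arms of both colours can then exist only if
\[
s\le CN^\delta\min\{1,h^*\}^{-4/3}\le N^{2\delta}L(\eps(y,s)).\qedhere
\]
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:detour}
Let $\sigma$ be a path in $\T$ whose endpoints $x,x'$ lie in the same open cluster. Then $x$ and $x'$ are joined by a self-avoiding open path, each site of which lies on $\sigma$ or is adjacent to a closed cluster that meets $\sigma$.
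\end{lemma}

\begin{proof}
Follow $\sigma$ from $x$ until reaching a site $v$ whose successor is closed. Let $Z$ be the closed cluster of that successor, and let $U$ be the component of $\T\setminus Z$ containing $v$. Then $x'\in U$.

Both $U$ and $\T\setminus U$ are connected, so the hexagons of these two sets are separated by a single curve. It follows that the sites of $U$ adjacent to $Z$ form a connected set. These sites are all open. They include $v$, and also the site $v'$ at which $\sigma$ enters $U$ for the last time. Go from $v$ to $v'$ through this set, and continue along $\sigma$. Repeat until $x'$ is reached, and then erase loops.
\end{proof}

\begin{prop}\label{prop:short}
W.h.p., for every $z\in\cC$ and every $x\in\cC\cap B(z,W)$, there is an open path from $z$ to $x$ inside $B(z,C_0W)$ with at most $W^{4/3}N^{O(\delta)}$ sites.
\end{prop}

\begin{proof}
Let $B=B(z,C_0W)$, and let $\sigma$ be a path from $z$ to $x$ within distance $1$ of the segment $[z,x]$. Declare all sites outside $B$ closed. By Lemma~\ref{lem:unique}, the sites $z$ and $x$ are still in the same open cluster. Take the path given by Lemma~\ref{lem:detour}.

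For a site $v$ of this path, put $d(v)=\dist(v,\sigma\cup\partial B)$. There are $O(W)$ sites with $d(v)<8$. Suppose now that $2s\le d(v)<4s$, where $s\ge4$ is a power of $2$. The two halves of the path give two disjoint open arms from $v$ to distance $s$. The closed cluster adjacent to $v$ reaches $\sigma$, so it gives a closed arm to distance $s$. All three arms lie in $B$. Hence $\mathcal A_3(v;2,s)$ occurs in the original configuration.

The sites with $2s\le d(v)<4s$ are covered by $O(W/s)$ balls of radius $2s$. By Lemma~\ref{lem:count}, the path contains at most $N^{O(\delta)}Ws^{1/3}$ of them. Summing over $s\le C_0W$ proves the claim.
\end{proof}

\section{The Tail Regime}\label{sec:tail}

\subsection{Resistance near the front}

For $b>0$ and an edge $e$ of the grid $b\Z^2$, let $R_e$ be the $\ell^\infty$-neighbourhood of $e$ of radius $b/4$. If two perpendicular edges share a vertex, then any crossings of their rectangles intersect. So the four crossings at a vertex form a connected set.

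Call $y\in w\Z^2$ \emph{active} if $h(y)\ge2\eps_*$. On $\{h>0\}$ define the weight
\[
a=m^2\min\{1,h\}^2 .
\]

\begin{lemma}\label{lem:res}
W.h.p., for every active $y$, every edge $e$ of $w\Z^2$ at $y$ and every function $u$, the rectangle $R_e$ has an open crossing $\gamma_e$, depending on $u$, such that
\[
(\osc_{\gamma_e}u)^2\le C\,a(y)^{-1}E_{R_e}(u).
\]
Here $\osc_\gamma u=\max_\gamma u-\min_\gamma u$.
\end{lemma}

\begin{proof}
Consider first homogeneous percolation at parameter $1/2+\eps$, with $c\eps_*\le\eps\le1/4$. Let $b=K_1L(\eps)$, where $K_1$ is a large constant. By (P4), $w/b\ge N^\delta$ for large $n$.

Let $e'$ be an edge of $b\Z^2$. By (P2), $R_{e'}$ has an open crossing with probability as close to $1$ as we wish, if $K_1$ is large. Every site $v$ of the open crossing closest to a fixed long side has three arms to distance $\dist(v,\partial R_{e'})$. By (P3) with $\alpha=3/5$ and by (P4), the expected length of this crossing is at most
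\[
CL(\eps)^{7/5}\le C\eps^{-2},
\]
because $\frac43\cdot\frac75<2$.

Call a vertex of $b\Z^2$ \emph{good} if each of its four rectangles has an open crossing with at most $K_2\eps^{-2}$ sites. By Markov's inequality, we can choose $K_1$ and then $K_2$, independently of $\eps$, so that a vertex is good with probability as close to $1$ as we wish. These events have a finite range of dependence.

With probability at least $1-Ce^{-cw/b}$, there are then $k\ge cw/b$ disjoint paths of good vertices that run along the middle half of $R_e$ and extend past both of its ends. Indeed, otherwise Menger's theorem and planar duality give a path across this strip, with diagonal steps allowed, at least half of whose vertices are bad. A Peierls count bounds the probability of such a path.

Fix one short crossing in each rectangle that has one. Along each of the $k$ paths, these short crossings form a connected set, which contains an open crossing $\gamma_i$ of $R_e$. Each site belongs to at most $C$ of the $\gamma_i$, and $\sum_i|\gamma_i|\le C(w/b)^2\eps^{-2}$. By the Cauchy--Schwarz inequality,
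\begin{align*}
\min_i(\osc_{\gamma_i}u)^2&\le\frac1{k^2}\Big(\sum_i\sum_{\{x,x'\}\in\gamma_i}|u_x-u_{x'}|\Big)^2\\
&\le C\eps^{-2}\sum_{\substack{x\sim x'\text{ in }R_e\\ x,x'\text{ open}}}(u_x-u_{x'})^2 .
\end{align*}

We now return to the sample, and let $m_0$ be a large constant. If $m(y)\le m_0$, the open sites in $B(y,3w)$ dominate homogeneous percolation with $\eps=c\min\{1,h(y)\}$, and $\eta_x\eta_{x'}\ge1$ on open edges. If $m(y)>m_0$, the sites with $\eta_x\ge m(y)/2$ dominate percolation with $\eps=1/4$, and $\eta_x\eta_{x'}\ge m(y)^2/4$ on edges between them. The stated bound follows in both cases. A union bound over $e$ completes the proof.
\end{proof}

If $y\in w\Z^2$ and $h(y)\ge\frac52\eps_*$, then the crossings at $y$ lie in $\cC$. Indeed, by \eqref{eq:upper} and \eqref{eq:cone}, a grid path that follows the segment from $y$ to the origin consists of active vertices. The crossings along this path form a connected open set that meets $B(0,N)$, where all sites belong to $\cC$.

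\subsection{A Hardy inequality on the largest component}

\begin{prop}\label{prop:hardy}
There is a constant $C$ such that the following holds w.h.p. For every $K\ge K_0$ and every $u:\cC\to\R$ that vanishes on $B(0,(K+1)N)$,
\[
\|u\|^2\le\big(CM(K)^{-2}+N^{-1/21}\big)N^2E(u).
\]
\end{prop}

\begin{proof}
Put $M=M(K)$ and $\Omega=\{h>3\eps_*\}$.

\emph{Step 1: a coarse version of $u$.} Choose the crossings $\gamma_e$ of Lemma~\ref{lem:res}. For each active $y$, choose a site $x_y$ on one of the four crossings at $y$, and set $f(y)=u_{x_y}$. If $y$ and $y'$ are adjacent active vertices, the crossings at $y$ and $y'$ form a connected set. Hence
\[
a(y)\,(f(y)-f(y'))^2\le CE_{B(y,3w)}(u).
\]
On each grid square that meets $\overline\Omega$ we have $h\ge\frac52\eps_*$, and $a$ is constant up to a factor $1+o(1)$. Extend $f$ bilinearly to these squares. Summing over them gives
\begin{equation}\label{eq:coarse}
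\int_\Omega a|\nabla f|^2\le CE(u).
\end{equation}
The function $f$ vanishes on $B(0,KN)$. For $y\in\Omega$, the value $f(y)$ is a convex combination of values of $u$ on $\cC\cap B(y,4w)$.

\emph{Step 2: a continuous Hardy inequality.} Let $\Psi(t)=\int_{3\eps_*}^te^{2\tau}d\tau$ for $t\ge3\eps_*$, and $\Psi(t)=0$ otherwise. Then $\Psi(h)$ is Lipschitz, vanishes outside $\Omega$, and satisfies $\Psi(h)\le e^{2h}\min\{1,h\}$ on $\Omega$. By \eqref{eq:cone}, on $\Omega\setminus B(0,KN)$ we have
\[
-\dv\big(\Psi(h)\hat y\big)=-e^{2h}\,\hat y\cdot\nabla h-\frac{\Psi(h)}{|y|}\ge\frac M{2N}e^{2h}.
\]
Multiplying by $f^2$ and integrating by parts gives
\[
\frac M{2N}\int_\Omega f^2e^{2h}\le2\int_\Omega|f|\,|\nabla f|\,e^{2h}\min\{1,h\}.
\]
Recall that $m=e^h\log2$. The Cauchy--Schwarz inequality and \eqref{eq:coarse} now yield
\begin{equation}\label{eq:hardy}
\int_\Omega f^2m^2\le\frac{16N^2}{M^2}\int_\Omega a|\nabla f|^2\le\frac{CN^2}{M^2}E(u).
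\end{equation}

\emph{Step 3: comparing $u$ with $f$.} Let $z\in\cC$ with $|z|\ge(K+1)N$. Let $B_z$ be the ball with centre $z-\frac W2\hat z$ and radius $W/(100\kappa)$. Since $h(z)>-\eps_*$ and $W/N\gg\eps_*$, inequality \eqref{eq:cone} shows that $B_z\subset\Omega$. Put
\[
\Delta_z=\max\{|u_z-u_x|:x\in\cC\cap B(z,W)\}.
\]
By Step 1, $|u_z-f|\le\Delta_z$ on $B_z$. Therefore
\begin{equation}\label{eq:split}
\|u\|^2\le2\sum_z\pi_z\Delta_z^2+2\sum_z\frac{\pi_z}{|B_z|}\int_{B_z}f^2 .
\end{equation}
If $y\in B_z$, then $z\in B(y,W)$. So by Lemma~\ref{lem:basic}(c), the second sum is at most $C\int_\Omega f^2m^2$, which is controlled by \eqref{eq:hardy}.

For the first sum, apply the Cauchy--Schwarz inequality along the path of Proposition~\ref{prop:short}, and use Lemma~\ref{lem:basic}(b). This gives
\[
\pi_z\Delta_z^2\le W^{4/3}N^{O(\delta)}E_{B(z,C_0W)}(u).
\]
Each edge lies in $O(W^2)$ of these balls. Hence
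\[
2\sum_z\pi_z\Delta_z^2\le W^{10/3}N^{O(\delta)}E(u)=N^{40/21+O(\delta)}E(u).
\]
For small $\delta$ this is at most $N^{2-1/21}E(u)$. Substituting both bounds into \eqref{eq:split} completes the proof.
\end{proof}

\section{Concentration and Spectral Convergence}\label{sec:conc}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The functions on $\cG_n$ that are constant on bins form an invariant subspace of the Laplacian. On this subspace the Rayleigh quotient is $E(u)/\|u\|^2$. Its orthogonal complement consists of the functions that sum to zero in every bin. There $\mathsf Au=-u$, so all eigenvalues exceed $1$. It therefore suffices to study functions on $\cC$.

Normalize by
\[
\|u\|_n^2=\frac{|rH|}{7\bar m^2}\|u\|^2,\qquad E_n(u)=\frac{E(u)}{\sqrt3\,\bar m^2},\qquad\text{so that}\quad\frac{E_n(u)}{\|u\|_n^2}=\frac{14}{3r^2}\,\frac{E(u)}{\|u\|^2}.
\]

Let $K\ge K_0$. Take a $1/N$-Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $B(0,(K+1)N)$ and to $1$ outside $B(0,(K+2)N)$. Then $E(\chi u)\le2E(u)+2N^{-2}\|u\|^2$. Proposition~\ref{prop:hardy} applied to $\chi u$ gives, for every $u$,
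\begin{equation}\label{eq:tight}
\big\|u\,\mathbf 1_{\{|z|\ge(K+2)N\}}\big\|_n^2\le C\big(M(K)^{-2}+N^{-1/21}\big)\big(E_n(u)+\|u\|_n^2\big).
\end{equation}

Convergence in probability can be checked along subsequences. We may therefore assume that, almost surely, \eqref{eq:tight} holds for all large $n$, and that Lemma~\ref{lem:basic}(a) and the law of large numbers for $|\mathcal P_n\setminus B(0,K)|$ hold for every integer $K$. The rest of the argument is deterministic.

Let $\tilde u$ be the piecewise linear function on the triangles of $r\T$ with $\tilde u(rz)=u_z$. On an equilateral triangle, $\int|\nabla\tilde u|^2$ equals $1/(2\sqrt3)$ times the sum of the squared differences along the three sides. By Lemma~\ref{lem:basic}(a), for each fixed $K$ and uniformly in $u$,
\begin{align}
E_n(u)&\ge(1-o(1))\int_{B(0,K)}|\nabla\tilde u|^2q^2,\label{eq:lsc}\\
\big\|u\,\mathbf 1_{B(0,KN)}\big\|_n^2&=(1+o(1))\sum_{|z|<KN}|rH|\,q(rz)^2u_z^2.\label{eq:norm}
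\end{align}
For the same reasons, if $u_z=\varphi(rz)$ with $\varphi\in C_c^\infty$, then $E_n(u)\to\mathcal E(\varphi)$ and $\|u\|_n^2\to\int\varphi^2q^2$. Write $\lambda_j^*=\frac{14}{3r^2}\lambda_j$. Since $C_c^\infty$ is dense in the form domain, the min-max principle gives
\[
\limsup_{n\to\infty}\lambda_j^*\le\mu_j\qquad\text{for every }j.
\]

Applying \eqref{eq:tight} and \eqref{eq:norm} to $u\equiv1$ gives $\|1\|_n^2\to\int q^2$. We may therefore normalize the eigenvectors by $\|u_j\|_n=1$ and the eigenfunctions in $L^2(q^2)$, instead of as in the statement.

By \eqref{eq:lsc} and \eqref{eq:norm}, the functions $\tilde u_1,\dots,\tilde u_k$ are bounded in $H^1$ on every ball. Any subsequence thus has a further subsequence along which $\tilde u_j\to f_j$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The function equal to $u_j$ on each bin has the same limit, since it differs from $\tilde u_j$ by $O(r)$ in $L^2_{\rm loc}$.

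By \eqref{eq:tight}, no mass escapes to infinity. So $f_1,\dots,f_k$ are orthonormal in $L^2(q^2)$. By \eqref{eq:lsc} and weak lower semicontinuity,
\[
\mathcal E(f_j)\le\liminf\lambda_j^*\le\limsup\lambda_j^*\le\mu_j .
\]
Suppose that $f_1,\dots,f_{j-1}$ are eigenfunctions with eigenvalues $\mu_1,\dots,\mu_{j-1}$. Orthogonality then forces $\mathcal E(f_j)\ge\mu_j$, with equality only for an eigenfunction. By induction, each $f_j$ is an eigenfunction with eigenvalue $\mu_j$, and $\lambda_j^*\to\mu_j$.

Finally, the $f_j$ are continuous by elliptic regularity, and $\eta_z\le C\bar m$ on $B(0,KN)$. Local $L^2$ convergence therefore implies that only $o(n)$ sample points in $B(0,K)$ have $|u_j-f_j|>t$. The proportion of points outside $B(0,K)$ is arbitrarily small for large $K$. Since the initial subsequence was arbitrary, the theorem follows.
\end{proof}

\section{Cheeger Cuts}\label{sec:cheeger}

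\subsection{A bottleneck at the front}

\begin{prop}\label{prop:up}
W.h.p., $\Phi_n\le N^{-13/12+5\delta}$.
\end{prop}

\begin{proof}
The level set $\{h=4\eps_*\}$ meets every ray from the origin, and it lies outside $B(0,N)$. So there are $cN/w=cN^{3/7}$ sites $y_i$, at mutual distances at least $30w$, with $h(y_i)=(4+o(1))\eps_*$. Put $\rho=wN^{-2\delta}$.

Let $Y_i$ be the number of sites of $B(y_i,\rho)$ joined by an open path to the outside of $B(y_i,10w)$. All of these sites lie in $\cC$, because the crossings of Lemma~\ref{lem:res} contain a loop in $\cC\cap B(y_i,10w)$ that surrounds $B(y_i,\rho)$.

By (P4) and monotonicity, each site of $B(y_i,\rho)$ is counted in $Y_i$ with probability at least $\eps_*^{5/36+o(1)}\ge N^{-5/84}$. Since $Y_i\le C\rho^2$, it follows that
\[
\mathbb P\big(Y_i\ge c\rho^2N^{-5/84}\big)\ge cN^{-5/84}.
\]
The $Y_i$ are independent, and $5/84<3/7$. So w.h.p.\ some $i$ has $Y_i\ge c\rho^2N^{-5/84}=cN^{13/12-4\delta}$.

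By (P4), $\rho\ll L(C\eps_*)$. So by (P1), an open path joins $B(y_i,\rho)$ to the outside of $B(y_i,2\rho)$ with probability at most $1-c$. By the BK inequality, w.h.p.\ there is no $i$ with more than $\log^2N$ disjoint such paths. For the index $i$ found above, Menger's theorem then gives a set $T$ of at most $\log^2N$ sites that meets every such path.

Let $S$ consist of the points in those bins of $\cC$ that are joined to $B(y_i,\rho)$ by an open path avoiding $T$. Every edge leaving $S$ ends in a bin of $T$. By \eqref{eq:chern}, $\cut(S)\le C\log^6N$. Also,
\[
Y_i-|T|\le\vol(S)\le C\rho^2\log^4N\le\tfrac12\vol(\cG_n),
\]
and the claim follows.
\end{proof}

\subsection{The matching lower bound}

For $S\subset\cG_n$, let $u_z\in[0,1]$ be the fraction of the points of bin $z$ that belong to $S$. Then $\vol(S)=\sum_z\pi_zu_z$. The number of cut edges between adjacent bins $z$ and $z'$ is
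\begin{equation}\label{eq:edge}
\eta_z\eta_{z'}\big(u_z(1-u_{z'})+u_{z'}(1-u_z)\big)\ge\eta_z\eta_{z'}\max\big\{|u_z-u_{z'}|,\ \min\{u_z,1-u_z\}\big\}.
\end{equation}
Fix $K$, and let $\bar u$ be the mean of $u$ on $B(0,KN)$. The $L^1$ Poincar\'e inequality on this ball reads $\sum|u_z-\bar u|\le CKN\sum_{z\sim z'}|u_z-u_{z'}|$. Moreover, $\dist(\bar u,\{0,1\})\le|u_z-\bar u|+\min\{u_z,1-u_z\}$ for every $z$. Combining these facts with \eqref{eq:edge} and Lemma~\ref{lem:basic}(a), we find that w.h.p., for every $S$,
\begin{equation}\label{eq:core}
\min_{b\in\{0,1\}}\ \sum_{z\in B(0,KN)}|u_z-b|\le C_K\,N\,\bar m^{-2}\cut(S).
\end{equation}

\begin{prop}\label{prop:low}
W.h.p., $\Phi_n\ge N^{-13/12-O(\delta)}$.
\end{prop}

\begin{proof}
Let $B_0=B(0,(K_0+1)N)$. Replacing $S$ by its complement if necessary, we may assume that \eqref{eq:core} holds on $B_0$ with $b=0$. Then $\sum_{z\in B_0}\pi_zu_z\le CN\cut(S)$. By averaging, there is a radius $t\in[K_0N,(K_0+\frac12)N]$ such that
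\begin{equation}\label{eq:circle}
\sum_{z:\ ||z|-t|\le1}u_z\le C\bar m^{-2}\cut(S).
\end{equation}

We join each $z\in\cC\setminus B_0$ to this circle by an open path $\Gamma_z$, built in two parts. If $h(z)\ge3\eps_*$, put $z'=z$. Otherwise, Step 3 of Proposition~\ref{prop:hardy} provides a site $z'\in\cC\cap B(z,W)$ with $h(z')\ge2\eps_*$, and we join $z$ to $z'$ inside $B(z,C_0W)$.

Next let $z^*$ be the site nearest to $tz'/|z'|$. Apply Lemma~\ref{lem:detour} to a lattice path that follows the radial segment from $z'$ to $z^*$. By Lemma~\ref{lem:basic}(d), every site $x$ of the resulting open path lies within $CN^\delta\xi(x)\le w$ of that segment.

We claim that each site $x$ lies on at most $N^{13/12+O(\delta)}$ of the paths $\Gamma_z$. Every site of $\cC$ has an open arm to distance $N$, so we can count sites of $\cC$ using \eqref{eq:count} with $j=1$.

\emph{Sites $z$ with $h(z)<3\eps_*$.} Such a site lies within $C_0W$ of $x$, or within $2W$ of the ray from the origin through $x$. In the second case, the nearest point of the ray has $|h|\le WN^{-1+o(1)}$. By \eqref{eq:cone}, such points fill an interval of length at most $WN^{o(1)}$. So all these sites $z$ lie in two balls of radius $WN^\delta$, around which $|p-1/2|\le N^{-3/7+O(\delta)}$. By \eqref{eq:count}, their number is at most
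\[
N^{O(\delta)}w^{91/48}=N^{13/12+O(\delta)}.
\]

\emph{Sites $z$ with $h(z)\ge3\eps_*$.} Since $|z|/|x|\le\log n$, such a site lies within $s=\lceil N^{2\delta}\xi(x)\rceil$ of the ray through $x$. It also satisfies $h(z)\le h(x)+o(\eps_*)$. If $h(x)\ge1$, there are at most $N^{1+3\delta}$ such sites.

Otherwise put $\eps=h(x)$, which we may assume lies in $[\eps_*,1)$. Then $sN^{-1+o(1)}=o(\eps)$, so the nearest point of the ray has $|h|\le3\eps$. Such points fill an interval of length $O(\eps N)$. The sites $z$ are therefore covered by $O(\eps N/s)$ balls $B(y,2s)$ with $\eps(y,s)\le C\eps$. By \eqref{eq:count}, their number is at most
\[
N^{O(\delta)}\,\frac{\eps N}{\xi(x)}\,\xi(x)^{91/48}=N^{1+O(\delta)}\eps^{-7/36}\le N^{13/12+O(\delta)}.
\]
This proves the claim.

If $\Gamma_z$ uses an edge $\{x,x'\}$, then $h(z)\le h(x)+o(1)$. So Lemma~\ref{lem:basic}(b) gives $\pi_z\le N^{o(1)}\eta_x\eta_{x'}$. In particular $\pi_z\le N^{o(1)}\bar m^2$. Together with the claim, \eqref{eq:edge} and \eqref{eq:circle}, this yields
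\[
\sum_{z\in\cC\setminus B_0}\pi_zu_z\le\sum_z\pi_z\Big(u_{z^*}+\sum_{\{x,x'\}\in\Gamma_z}|u_x-u_{x'}|\Big)\le N^{13/12+O(\delta)}\cut(S).
\]
Adding the contribution of $B_0$ gives $\vol(S)\le N^{13/12+O(\delta)}\cut(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheeger}]
Since $\delta$ is arbitrarily small, Propositions~\ref{prop:up} and~\ref{prop:low} give the exponent $13/12$.

The density $q$ is bounded, so $\mathbb E\vol(\cG_n)\le Cn\bar m\le C\bar m^2N^2$. Hence w.h.p.\ every optimal $S$ has $\cut(S)\le\Phi_n\vol(\cG_n)=o(\bar m^2N)$. For each fixed $K$, the right side of \eqref{eq:core} is then $o(N^2)$. So one side of the cut has $o(\bar mN^2)=o(n)$ points in the bins of $B(0,KN)$. For large $K$, w.h.p.\ fewer than $tn/2$ points lie outside these bins, which completes the proof.
\end{proof}

\section{Conclusion}

For steep densities on the plane, hexagonal bins and widths satisfying \eqref{eq:r}, spectral clustering does not need a connected graph. Passing to the largest component restores every fixed eigenvalue and eigenvector, almost down to the width $n^{-1/2}$. The boundary of that component is critical, and its bottlenecks are narrow enough to capture the optimal Cheeger cut. They are not narrow enough to affect the bottom of the spectrum. In this setting the relaxation is consistent and the problem it relaxes is not.

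We have not proved either theorem for the Euclidean random geometric graph. Universality suggests that both hold in the plane, with a different constant in Theorem~\ref{thm:spec}. Our method would need analogues of (P3) and (P4) for continuum percolation, which to our knowledge are not available. We also make no claim in dimensions $d\ge3$, or for widths that decay like a power of $1/\log n$ or more slowly.

\end{document}
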